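# Logarithmic rates and a random lattice limit law for sample path optimization of finite-scenario queues with linear costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Monte Carlo minimization of the mean steady state sojourn time of a stable, nondegenerate $GI/G/1$ queue with finitely many scenarios, where the service times and the cost are affine in a parameter $x\in\mathbb R^m$. The asymptotics are governed by the rank $r$ of the additive group generated by the increments of Lindley's equation. Suppose that the optimal solution is interior and that the values of the generators at that solution satisfy a Diophantine condition, which holds for almost every vector in $\mathbb R^r$. Then the solution computed from $N$ customers has error $(\ln N)^{-r+o(1)}$ in probability, and the optimal value has bias of order $N^{-1/2}(\ln N)^{-r+o(1)}$. If the ratios of those values are drawn from a density, the rescaled error converges in distribution to the solution of a linear program with a Gaussian objective and with constraints indexed by a Haar random lattice. For a given queue, the cost vectors of these problems form a null set. If instead the cost vector has a bounded density and the solution is interior, that solution is found exactly except with probability $O(N^{-1/2}(\ln N)^{r-m+1})$. Under positivity and general position assumptions this order is exact.

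## 1 Introduction

Let the service times of a single server queue depend on a vector $x$ in a compact convex set $S\subset\mathbb R^m$ with nonempty interior. Denote by $f(x)$ the mean steady state sojourn time and, for a cost vector $c$, consider the *true* problem

$$\operatorname*{Min}_{x\in S}\ F(x):=f(x)-c^Tx. \tag{1.1}$$

Write $Z_i(x)$ for the service time of customer $i$ and $Y_{i+1}$ for the time until the next arrival. Starting from an empty system, the sojourn times are $G_1(x)=Z_1(x)$ and $G_i(x)=Z_i(x)+[G_{i-1}(x)-Y_i]_+$. A simulation of $N$ customers gives $\hat f_N:=N^{-1}\sum_{i=1}^NG_i$ and the *approximating* problem

$$\operatorname*{Min}_{x\in S}\ \hat F_N(x):=\hat f_N(x)-c^Tx. \tag{1.2}$$

The optimal values are denoted $v_0$ and $\hat v_N$, and (measurably selected) optimal solutions $x_0$ and $\hat x_N$.

This is the third of the examples which open the paper of Shapiro [19], taken with a linear cost. For the other two, maximum likelihood and two-stage programming, that paper describes the asymptotics of $\hat x_N$. Smooth problems with second order growth have the rate $N^{-1/2}$. In two-stage linear programs with finitely many scenarios, a unique solution is found exactly with probability tending to one (Shapiro and Homem-de-Mello [20]). About the queue, [19] records that $f$ can be nondifferentiable on a dense set (Shapiro and Wardi [21]). We ask what happens to $\hat x_N$, and to the bias of $\hat v_N$, for such a queue.

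The following assumptions are in force throughout.

**(A1)** The pairs $(Z_i(\cdot),Y_{i+1})$ are i.i.d. and take finitely many values, called scenarios, with probabilities $p_1,\dots,p_J>0$. Each $Z_i(\cdot)$ is affine, and is nonnegative on $S$.

**(A2)** For every $x\in S$, the increment $X_i(x):=Z_i(x)-Y_{i+1}$ has negative mean and is positive with positive probability.

**(A3)** The possible values of $X_i(\cdot)$ span the space of affine functions on $\mathbb R^m$.

The possible values of $X_i(\cdot)$ generate an additive group of affine functions, isomorphic to $\mathbb Z^r$ for some $r$ with $m+1\le r\le J$. We call $r$ the *rank* of the queue. Collecting a basis of this group in a vector $\theta(x)=Ax+b\in\mathbb R^r$, we have

$$X_i(x)=\xi_i^T\theta(x),$$

where the $\xi_i$ are i.i.d. integer vectors whose values $\xi^1,\dots,\xi^J$ generate $\mathbb Z^r$. Assumption (A3) says that the matrix $[A,b]$ has rank $m+1$.

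**Example 1.1** Let there be $m$ classes of customers, class $j$ having the deterministic service time $x_j$. Let the interarrival times be independent of the classes and take finitely many integer values, two of them consecutive. Then $r=m+1$ and we can take $\theta(x)=(x,1)$. The simplest instance has $m=1$, interarrival times equal to 1 or 2 with equal probabilities, and $S=[1.1,1.45]$. We will see that if $c$ is such that $x_0=\sqrt2$, then $|\hat x_N-x_0|$ is of exact order $(\ln N)^{-2}$.

**Example 1.2** Let the coefficients of $J\ge m+1$ scenarios be drawn from a joint density, as when a continuous model is discretized by sampling. The $J$ increments are then linearly independent over the rationals w.p.1, and form a basis. Hence $r$ is the number of scenarios.

A typical problem can be specified either by its solution or by its cost vector, and here the two notions are mutually singular. Sections 3 and 4 take the first point of view, which is the usual one in estimation theory. Under a Diophantine condition on $\theta(x_0)$ we obtain the logarithmic rate and the order of the bias. We also show that no estimator improves on the exponent $r$, in a local minimax sense, when the $p_j$ are unknown. The main result, Theorem 4.2, gives the limit distribution when the direction of $\theta(x_0)$ has a density. Section 5 takes the second point of view and determines the order of the probability that $\hat x_N\ne x_0$.

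Consistency of sample path optimization is studied in Robinson [15], and estimation of directional derivatives of nonsmooth steady state functions in Homem-de-Mello [8]. Bounds that need no smoothness, such as those of Nguyen, Westerhout and Guo [14], control $F(\hat x_N)-v_0$ by the uniform error of $\hat f_N$. The theory of convex $M$-estimators allows nonstandard rates (Knight [10], Ferger [4]), and yields a limit when a rescaling of the true objective converges. In our problem the rescaled objective does not converge, but follows an orbit in a space of lattices. Jumps at all rational slopes of a related random walk functional were analyzed by Bauer, Godrèche and Luck [2]. The use of lattice orbits to study small values of linear forms is taken from Dani [3] and Marklof [11, 12]. We know of no earlier occurrence of such limit laws in stochastic programming.

## 2 The objective function and the sampling error

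We write $Q:=\frac12\ln N$, so that $N^{1/2}=e^Q$. The letter $C$ denotes positive constants which may depend on the problem but not on $N$.

Let $K_n:=\xi_1+\dots+\xi_n$. By Spitzer's formula [1, Chapter VIII], the mean steady state waiting time is $\sum_{n\ge1}n^{-1}\mathbb E[K_n^T\theta(x)]_+$. Therefore

$$f(x)=\mathbb EZ_1(x)+\sum_{k\in\mathbb Z^r}w(k)\,[k^T\theta(x)]_+,\qquad w(k):=\sum_{n\ge1}\frac{P(K_n=k)}{n}. \tag{2.1}$$

On $S$, only vectors $k$ in the cone $\mathcal K:=\{u: u^T\theta(x)\ge0\text{ for some }x\in S\}$ contribute. By (A2) and compactness there are $t_0,\gamma>0$ such that

$$\mathbb E\,e^{\lambda^T\xi_1}\le e^{-\gamma}\quad\text{if }\|\lambda-t_0\theta(x)\|\le\gamma\text{ for some }x\in S. \tag{2.2}$$

In particular, $P(K_n^T\theta(x)\ge0)\le e^{-\gamma n}$ for $x\in S$.

The size of $w(k)$ is measured by the following function, familiar from the study of Green functions of random walks (Ney and Spitzer [13]):

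$$I(u):=\sup\{\lambda^Tu:\ \mathbb E\,e^{\lambda^T\xi_1}\le1\}.$$

It is nonnegative, sublinear and lower semicontinuous. The support function of $\{z\in\mathbb R^J:\sum_jp_je^{z_j}\le1\}$ is $h(\nu):=\sum_j\nu_j\ln[\nu_j/(p_j\sum_l\nu_l)]$ for $\nu\ge0$, and is $+\infty$ otherwise. Since (2.2) provides a Slater point, duality [16, Corollary 16.3.1] gives

$$I(u)=\min\Big\{h(\nu):\ \nu\ge0,\ \sum\nolimits_j\nu_j\xi^j=u\Big\}. \tag{2.3}$$

Thus $I$ is finite exactly on the convex cone $\mathcal D$ generated by the $\xi^j$, and is continuous on $\operatorname{int}\mathcal D$.

**Lemma 2.1** (a) *We have $w(k)\le Ce^{-I(k)}$ for all $k$, $I(u)\ge\gamma\|u\|$ on $\mathcal K$, and*

$$\sum_{k\in\mathcal K,\ I(k)>t}w(k)\|k\|\le C(1+t)^{r+1}e^{-t},\qquad t\ge0. \tag{2.4}$$

*The constants can be chosen uniformly under small perturbations of $A$, $b$ and $p$.*

(b) *If $H_i\to\infty$, $k_i\in\mathbb Z^r$ and $k_i/H_i\to u\in\operatorname{int}\mathcal D$, then $\liminf H_i^{-1}\ln w(k_i)\ge-I(u)$.*

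**Proof.** If $\mathbb Ee^{\lambda^T\xi_1}\le1$, then $e^{\lambda^TK_n}$ is a supermartingale, so the walk visits $k$ with probability at most $e^{-\lambda^Tk}$. Given a visit, the expected number of visits is $\sum_{n\ge0}P(K_n=0)\le\sum_{n\ge0} e^{-\gamma n}$. This proves the first bound. The second follows from (2.2) with $\lambda=t_0\theta(x)+\gamma u/\|u\|$. Summing over the shells $t+j<I(k)\le t+j+1$ gives (2.4). After $\gamma$ is decreased, (2.2) persists under small perturbations, and this gives the uniformity.

For (b), fix $\eta>0$. An interior point $u$ is a combination of the $\xi^j$ with strictly positive coefficients. Mixing these with a minimizer in (2.3), we get $u=\sum\nu_j\xi^j$ with $\nu>0$ and $h(\nu)\le I(u)+\eta$. The integer vector $k_i-\sum\lfloor H_i\nu_j\rfloor\xi^j$ is $o(H_i)$. Since the $\xi^j$ generate $\mathbb Z^r$, it is an integer combination of them with coefficients $o(H_i)$. Hence $k_i=\sum n_j\xi^j$ with integers $n_j\sim H_i\nu_j$. By Stirling's formula, the multinomial probability of these counts is $\exp\{-H_ih(\nu)+o(H_i)\}$. ∎

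It follows that $f$ is convex and Lipschitz continuous, and that directional derivatives in (2.1) can be taken termwise. We call $x\in\operatorname{int}S$ *regular* if $k^T\theta(x)\neq0$ for every $k\ne0$ with $w(k)>0$. These are exactly the interior points at which $f$ is differentiable.

Put $\Delta_N:=N^{1/2}(\hat f_N-f)$ and let $\Lambda_N$ be its Lipschitz constant on $S$.

**Lemma 2.2** (a) *We have $\mathbb E\Lambda_N^2\le C$, and $|\mathbb E\hat f_N-f|\le C/N$ on $S$.*

(b) *Let $x_0$ be regular. Then $\zeta_N:=\nabla\Delta_N(x_0)$ converges in distribution to $N(0,\Sigma)$, with $\Sigma$ positive definite. The Lipschitz constant $\Lambda_N(\delta)$ of $x\mapsto\Delta_N(x)-\zeta_N^Tx$ on $\{x\in S:\|x-x_0\|\le\delta\}$ satisfies $\sup_N\mathbb E\Lambda_N(\delta)^2\to0$ as $\delta\downarrow0$.*

**Proof.** For $0\le n<i$ let $M_{i,n}:=\max_{0\le j\le n}\sum_{l=1}^jX_{i-l}$. Put $D_{i,0}:=Z_i$, $D_{i,n}:=M_{i,n}-M_{i,n-1}$ for $n\ge1$, and $f_n:=\mathbb ED_{i,n}$. Then $G_i=\sum_{n<i}D_{i,n}$ and $f=\sum_{n\ge0}f_n$. Consequently $\Delta_N=\sum_{n\ge0}U_{N,n}$, where

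$$U_{N,n}:=N^{-1/2}\Big[\sum_{n<i\le N}(D_{i,n}-f_n)-\min(n,N)f_n\Big].$$

Consider the arrangement $\mathcal A_n$ of hyperplanes $\{x:k^T\theta(x)=0\}$, with $k$ ranging over the nonzero possible values of $K_1,\dots,K_n$. It has at most $C(n+1)^{rm}$ open cells, and every $D_{i,n}$ is affine on each cell.

Fix $x\in S$ in an open cell. For $n\ge1$, the function $D_{i,n}$ vanishes near $x$ unless $\sum_{l=1}^nX_{i-l}(x)\ge0$. Hence $\mathbb E\|\nabla D_{i,n}(x)\|^2\le C(n+1)^2e^{-\gamma n}$. Moreover, $D_{i,n}$ and $D_{i',n}$ are independent if $|i-i'|>n$. We obtain $\mathbb E\|\nabla U_{N,n}(x)\|^2\le C(n+1)^4e^{-\gamma n}$.

Summing over the cells shows that the Lipschitz constant of $U_{N,n}$ on $S$ has $L^2$ norm at most $Ce^{-\gamma n/4}$. This proves the first claim in (a). The second follows from $|f_n|\le C(n+1)e^{-\gamma n}$. A regular point lies in an open cell of every $\mathcal A_n$, so any fixed number of the functions $U_{N,n}$ are affine on a sufficiently small ball around it. This proves the claim about $\Lambda_N(\delta)$.

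Let $\tau$ be the first $n\ge1$ with $K_n^T\theta(x_0)\le0$. It has an exponential tail. For $i\le\tau$ we have $\nabla G_i(x_0)=A^TK_i$. By regularity, either $K_\tau^T\theta(x_0)<0$ or $K_\tau=0$, so customer $\tau+1$ does not wait for any $x$ near $x_0$. The sequence $\nabla G_i(x_0)$ is therefore regenerative. Its long-run mean is $\nabla f(x_0)$, because $\zeta_N$ is bounded in $L^2$. The regenerative central limit theorem [1, Chapter VI] gives the normal limit, with

$$\Sigma=\frac{\operatorname{Cov}\{V-\tau\nabla f(x_0)\}}{\mathbb E\tau},\qquad V:=\sum_{i\le\tau}A^TK_i .$$

Suppose that $d^T\Sigma d=0$. Then $d^TV=\tau\, d^T\nabla f(x_0)$ for every possible busy period. Take one which begins with many repetitions of a scenario with positive increment, continues with scenarios $j$ and $l$, and ends with repetitions of a scenario with negative increment. Interchanging $j$ and $l$ preserves $\tau$ and changes $V$ by $A^T(\xi^l-\xi^j)$. Hence $a:=d^TA^T\xi^j$ does not depend on $j$, and $d^TV=a\tau(\tau+1)/2$. Since $\tau$ can be arbitrarily large, $a=0$. Thus $Ad=0$, and $d=0$ by (A3). ∎

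## 3 Rates of convergence and the bias of the optimal value

In this section and the next, $x_0$ is regular and $c=\nabla f(x_0)$, so that $x_0$ solves (1.1). Put $\theta_0:=\theta(x_0)$. By (2.1), for $x_0+d\in S$,

$$R(d):=F(x_0+d)-F(x_0)=\sum_kw(k)\Big[-\operatorname{sgn}(k^T\theta_0)\,k^TAd-|k^T\theta_0|\Big]_+, \tag{3.1}$$

and only vectors $k\in\mathcal K$ give nonzero terms. Also, for $\|d\|\le\delta$,

$$\Big|N^{1/2}\big[\hat F_N(x_0+d)-\hat F_N(x_0)\big]-\zeta_N^Td-e^QR(d)\Big|\le\Lambda_N(\delta)\|d\|. \tag{3.2}$$

The idea of what follows is that a term of $e^QR$ with $I(k)<Q$ acts as a constraint, whereas a term with $I(k)>Q$ is negligible.

After renumbering the basis and changing a sign, we can write $\theta_0=\kappa(\alpha,1)$ with $\kappa>0$ and $\alpha\in\mathbb R^{r-1}$. The map $u(y):=(y,-\alpha^Ty)$, $y\in\mathbb R^{r-1}$, parameterizes the hyperplane $\theta_0^\perp\subset\mathcal K$. Define

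$$B:=\{y:I(u(y))\le1\},\qquad B^\circ:=\{y:u(y)\in\operatorname{int}\mathcal D,\ I(u(y))<1\}.$$

The set $B$ is convex and compact. The open convex set $B^\circ$ is nonempty, because $\theta_0^T\xi^j$ takes both signs. Any proper convex combination of a point of $B$ and a point of $B^\circ$ lies in $B^\circ$, and hence $B^\circ=\operatorname{int}B$. By (A3),

$$\text{the linear function } y\mapsto u(y)^TAd\ \text{ is nonzero for every } d\ne0. \tag{3.3}$$

The solution $x_0$ is unique. Indeed, given $d\neq0$, take $y\in B^\circ$ with $u(y)^TAd\ne0$. Perturb $u(y)$ to a vector $u\in\operatorname{int}\mathcal D$ for which $u^T\theta_0$ and $u^T\theta(x_0+d)$ have opposite signs. By Lemma 2.1(b), an integer vector near a large multiple of $u$ gives a positive term in (3.1).

For $H\ge1$ consider the lattice of covolume one

$$L_H(\alpha):=\Big\{\big(k'/H,\ H^{r-1}(\alpha^Tk'+k_r)\big):\ k=(k',k_r)\in\mathbb Z^{r-1}\times\mathbb Z\Big\}.$$

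If $k$ corresponds to the point $(y,s)\in L_H(\alpha)$, and $e_r$ is the last coordinate vector, then

$$k/H=u(y)+H^{-r}s\,e_r,\qquad k^T\theta_0=\kappa sH^{1-r}. \tag{3.4}$$

We use the Diophantine condition

$$\inf_{k\in\mathbb Z^r\setminus\{0\}}\|k\|^{r-1+\varepsilon}\,|k^T\theta_0|>0, \tag{3.5}$$

which implies regularity. It holds with every $\varepsilon>0$ for almost every $\alpha$, and also if the components of $\theta_0$ are algebraic and rationally independent. It holds with $\varepsilon=0$ if these components form a basis of a real number field, as for $\theta_0=(\sqrt2,1)$. See Schmidt [17] for these facts.

**Theorem 3.1** *Suppose that $x_0\in\operatorname{int}S$ satisfies* (3.5) *with some $\varepsilon\in[0,1]$, and that $c=\nabla f(x_0)$. Put $a_N:=C^{-1}(\ln N)^{-r-\varepsilon}$ and $b_N:=C(\ln N)^{-r+(r-1)\varepsilon}$, with $C$ sufficiently large. Then*

$$P\big(a_N\le\|\hat x_N-x_0\|\le b_N\big)\to1,$$

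*and for all large $N$,*

$$N^{-1/2}a_N\le v_0-\mathbb E\hat v_N\le N^{-1/2}b_N .$$

**Proof.** By Lemma 2.2(a), $v_0-\mathbb E\hat v_N$ differs by $O(1/N)$ from the mean of the nonnegative variable $\hat F_N(x_0)-\hat v_N$.

*Lower bounds.* If $k$ gives a nonzero term in (3.1), then $|k^T\theta_0|\le C\|k\|\|d\|$, and so $\|d\|\ge C^{-1}\|k\|^{-r-\varepsilon}$. For fixed $j$, all terms with $I(k)\le jQ$ thus vanish on a ball whose radius is a constant multiple of $Q^{-r-\varepsilon}$. By (2.4), for every $l\ge1$ there is $C_l$ such that, for large $N$,

$$0\le R(d)\le N^{-l}\|d\|\quad\text{if }\|d\|\le C_l^{-1}Q^{-r-\varepsilon}. \tag{3.6}$$

Let $\delta_N$ be this radius for $l=1$. By (3.2), uniformly for $\|d\|\le\delta_N$,

$$N^{1/2}[\hat F_N(x_0+d)-\hat F_N(x_0)]=\zeta_N^Td+o_p(1)\|d\|.$$

At $d=-\delta_N\zeta_N/\|\zeta_N\|$ this equals $-\delta_N(\|\zeta_N\|+o_p(1))$. For $\|d\|\le\delta_N/2$ it is at least $-\frac12\delta_N(\|\zeta_N\|+o_p(1))$. The limit of $\zeta_N$ is nonzero w.p.1, and both lower bounds follow.

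*Upper bounds.* Let $1\le H\le Q$. If a nonzero point of $L_H(\alpha)$ has norm $\sigma\le1$, then (3.4) gives $\|k\|\le CH\sigma$ and $|k^T\theta_0|\le\kappa\sigma H^{1-r}$. By (3.5), $\sigma\ge C^{-1}Q^{-\varepsilon/r}$. Minkowski's second theorem bounds the product of the successive minima of $L_H(\alpha)$ by a constant. Consequently every closed ball of radius $C'Q^{\varepsilon(r-1)/r}$ contains a point of $L_H(\alpha)$, for a constant $C'\ge1$.

Fix a closed ball $B_1\subset B^\circ$. By (3.3) and compactness there is $\varrho\in(0,1)$ with the following property: for each unit vector $e\in\mathbb R^m$, the set $B_1$ contains a closed ball of radius $\varrho$ on which $|u(y)^TAe|\ge\varrho$. Put

$$t:=C'\varrho^{-1}Q^{\varepsilon(r-1)/r},\qquad H:=Q/t,$$

and note that $H\to\infty$. There is a point $t(y,s)\in L_H(\alpha)$ with $y$ in that ball, $\varrho\le|s|\le3\varrho$, and the sign of $s$ opposite to that of $u(y)^TAe$. By (3.4), the corresponding $k$ satisfies

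$$k/Q=u(y)+O(H^{-r}),\qquad k^T\theta_0=\kappa sQH^{-r}.$$

Let $\beta_N:=12\kappa H^{-r}$, a constant multiple of $Q^{-r+(r-1)\varepsilon}$. For large $N$, the term of $R(\beta_Ne)$ given by $k$ is at least $w(k)Q\beta_N\varrho/4$. Lemma 2.1(b) and compactness of $B_1$ provide $\eta>0$ such that $w(k)\ge e^{-(1-\eta)Q}$ for large $N$, uniformly in the unit vector. By convexity,

$$R(d)\ge e^{-(1-\eta)Q}\|d\|\quad\text{if }\|d\|\ge\beta_N.$$

On the other hand, for $d=\hat x_N-x_0$ we have

$$0\le\hat F_N(x_0)-\hat v_N\le e^{-Q}\Lambda_N\|d\|-R(d).$$

Hence $\|d\|\le\beta_N$ unless $\Lambda_N\ge e^{\eta Q}$, and

$$\mathbb E[\hat F_N(x_0)-\hat v_N]\le e^{-Q}\big(\beta_N\mathbb E\Lambda_N+e^{-\eta Q}\operatorname{diam}(S)\,\mathbb E\Lambda_N^2\big).$$

Lemma 2.2(a) completes the proof. ∎

When the scenario probabilities must be learned from data, a different estimator cannot avoid the slow rate.

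**Proposition 3.2** *Under the assumptions of Theorem* 3.1*, there are $C$ and probability vectors $p^N=p+O(1/N)$ with the following property. Keep the scenarios and $c$ fixed. Then any estimator based on the scenarios of $N$ customers is, under $p$ or under $p^N$, at distance at least $C^{-1}(\ln N)^{-r-\varepsilon}$ from the corresponding set of true optimal solutions, with probability at least $\frac12-o(1)$.*

**Proof.** Let $\Pi$ be the convex set of strictly positive probability vectors $q$ with $\mathbb E_qX_1(x_0)<0$, and let $f_q$ be given by (2.1). The series

$$\nabla f_q(x_0)=A^T\Big(\mathbb E_q\xi_1+\sum_{n\ge1}n^{-1}\mathbb E_q\big[K_n\mathbf 1\{K_n^T\theta_0>0\}\big]\Big)$$

has polynomial terms. It converges locally uniformly at complex $q$ satisfying $\sum_j|q_j|e^{t\theta_0^T\xi^j}<1$ for some $t>0$, and so is analytic on $\Pi$.

It is not constant. Indeed, by (3.3) there is a strictly positive $q^*$ with $\mathbb E_{q^*}X_1(x_0)=0$ and $A^T\mathbb E_{q^*}\xi_1\ne0$. Choose $x\in S$ with $\mathbb E_{q^*}X_1(x)<0$. As $q\to q^*$ in $\Pi$, the value $f_q(x)$ stays bounded, while $f_q(x_0)\to\infty$ by Fatou's lemma applied to Spitzer's series. By convexity, $\nabla f_q(x_0)$ is unbounded.

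Hence there are $l\ge1$ and $p^N=p+O(1/N)$ with $\|\nabla f_{p^N}(x_0)-c\|\ge C^{-1}N^{-l}$. By the uniformity in Lemma 2.1(a), the remainder in the linearization of $f_{p^N}$ at $x_0$ satisfies (3.6) with exponent $l+1$. Comparing values as in the proof of the lower bounds, every solution under $p^N$ is at distance at least $\frac12C_{l+1}^{-1}Q^{-r-\varepsilon}$ from $x_0$. The Kullback–Leibler divergence between the laws of the two samples is $N\cdot O(N^{-2})$, so their total variation distance tends to zero. An estimator cannot be closer than half of the above distance to both solution sets, and the claim follows. ∎

## 4 Asymptotic distribution of optimal solutions

For a lattice $L\subset\mathbb R^{r-1}\times\mathbb R$ and $\zeta\in\mathbb R^m$, consider the linear program

$$\begin{array}{ll}\operatorname{Min}_{d\in\mathbb R^m}&\zeta^Td\\ \text{subject to}&\kappa|s|+\operatorname{sgn}(s)\,u(y)^TAd\ge0\quad\text{for all }(y,s)\in L\text{ with }y\in B.\end{array} \tag{4.1}$$

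Denote its feasible set by $\mathcal P(L)$, its optimal value by $\varphi(\zeta,L)$, and its optimal solution, when unique, by $\bar d(\zeta,L)$.

We say that $L$ is *generic* if no nonzero point of $L$ has $s=0$ or $y\in\partial B$, and no nonzero point of the dual lattice has last coordinate zero. The space of lattices of covolume one carries a unique $SL_r(\mathbb R)$-invariant probability measure, the Haar measure, which is also invariant under duality. By Siegel's theorem [22], the mean number of nonzero lattice points in a Borel set equals its volume. Hence almost every lattice is generic.

For generic $L$, the set $\mathcal P(L)$ is a polytope containing $0$ in its interior. To see this, note that only finitely many constraints matter on a bounded set, and that those given by nonzero points are strict at $0$. By Kronecker's theorem and the condition on the dual lattice, both halves of the $s$-axis are dense in $\mathbb R^r/L$. So for every nonempty open $O\subset B$, the lattice meets both $O\times(0,\infty)$ and $O\times(-\infty,0)$. In view of (3.3), $\mathcal P(L)$ has no direction of recession.

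Put $\Psi_N(d):=e^QQ^rR(Q^{-r}d)$. In the next lemma the data $\pi:=(A,b,x_0)$ may vary with $N$, while $S$, the $\xi^j$ and the $p_j$ are fixed.

**Lemma 4.1** *Let $\pi_N\to\pi$, where all these data satisfy* (A1)–(A3) *and have a regular $x_0$ with $\kappa>0$. Suppose that $L_Q(\alpha_N)$ converges to a lattice $L$ which is generic for $\pi$. Then* (i) *$\Psi_N(d_N)\to\infty$ if $d_N\to d\notin\mathcal P(L)$, and* (ii) *$\Psi_N(d)\to0$ if $d\in\operatorname{int}\mathcal P(L)$.*

**Proof.** By (3.1) and (3.4), with $(y_k,s_k)\in L_Q(\alpha_N)$ corresponding to $k$,

$$\Psi_N(d)=Qe^Q\sum_kw(k)\Big[-\operatorname{sgn}(s_k)(k/Q)^TA_Nd-\kappa_N|s_k|\Big]_+. \tag{4.2}$$

(i) Some $(y,s)\in L$ gives a constraint violated by $d$. By genericity, $y\in B^\circ$. Choose $k_N$ whose lattice points converge to $(y,s)$. Then $k_N/Q\to u(y)$, and the corresponding bracket in (4.2), evaluated at $d_N$, has a positive limit. Since $I(u(y))<1$, Lemma 2.1(b) gives $e^Qw(k_N)\to\infty$.

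(ii) We claim that for some $\eta>0$ and all large $N$, every nonzero term of (4.2) has $I(k)>(1+\eta)Q$. Otherwise there are, along a subsequence, nonzero terms with $\limsup I(k_N)/Q\le1$. By Lemma 2.1(a), $k_N/Q$ is bounded. Positivity of the bracket then bounds $s_{k_N}$.

A further subsequence of the lattice points converges to some $(y,s)\in L$. This point is nonzero, since convergent lattices are uniformly discrete. Lower semicontinuity of $I$ gives $y\in B$, and passing to the limit in the bracket gives $\kappa|s|+\operatorname{sgn}(s)u(y)^TAd\le0$. But this affine function of $d$ is positive at $0$ and nonnegative on $\mathcal P(L)$, and hence is positive on the interior. This contradiction proves the claim. Now (2.4) yields $\Psi_N(d)\le CQ^{r+1}e^{-\eta Q}\to0$. ∎

We need the following known result on closed horospheres (see Marklof [12, Theorem 4]).

**Equidistribution Theorem.** If a random vector $\alpha\in\mathbb R^{r-1}$ has a density, then the distribution of $L_H(\alpha)$ converges weakly to the Haar measure as $H\to\infty$.

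**Theorem 4.2** *Fix $S$, the $\xi^j$ and the $p_j$. Let $\pi=(A,b,x_0)$ be random and independent of the simulated sequence of scenarios. Suppose that:* (i) *w.p.1, assumptions* (A1)–(A3) *hold, $x_0\in\operatorname{int}S$ and $\theta(x_0)=\kappa(\alpha,1)$ with $\kappa>0$,* (ii) *$\alpha$ has a density, so that $x_0$ is regular w.p.1,* (iii) *$c=\nabla f(x_0)$. Then, jointly with each other and with $\pi$,*

$$\big(\tfrac12\ln N\big)^r(\hat x_N-x_0)\Rightarrow\bar d(\zeta,L), \tag{4.3}$$

$$N^{1/2}\big(\tfrac12\ln N\big)^r\big[\hat v_N-\hat F_N(x_0)\big]\Rightarrow\varphi(\zeta,L). \tag{4.4}$$

*Here $\zeta\sim N(0,\Sigma)$ given $\pi$, with $\Sigma$ as in Lemma* 2.2*, and $L$ is a Haar random lattice independent of $(\pi,\zeta)$.*

In Example 1.1 the queue is fixed, and (ii) says that $x_0$ has a density. In Example 1.2 one can fix $A$ and $x_0$ and let $b$ have a density.

**Proof.** For bounded measurable $h_1\ge0$, the measure $\mathbb E[h_1(\pi);\alpha\in\cdot\,]$ is absolutely continuous. The Equidistribution Theorem therefore gives

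$$\mathbb E[h_1(\pi)h_2(L_Q(\alpha))]\to\mathbb Eh_1(\pi)\,\mathbb Eh_2(L)$$

for bounded continuous $h_2$. For bounded continuous $h_3$, Lemma 2.2(b) gives $\mathbb E[h_3(\zeta_N)\mid\pi]\to\mathbb E[h_3(\zeta)\mid\pi]$ w.p.1, and hence in $L^1$. The same lemma shows that $\Lambda_N(1/Q)\to0$ in probability. Together these facts imply

$$\big(\pi,L_Q(\alpha),\zeta_N,\Lambda_N(1/Q)\big)\Rightarrow(\pi,L,\zeta,0).$$

By the Skorohod representation theorem we may assume that this convergence holds w.p.1. The data then depend on $N$, and the remaining variables are attached through their conditional distributions. W.p.1 the lattice $L$ is generic. Also (4.1) has a unique solution w.p.1, since $\zeta$ has a density given $(\pi,L)$. Fix such an outcome.

We finish with a convexity argument of a standard kind (cf. Hjort and Pollard [7]). The vector $\hat d_N:=Q^r(\hat x_N-x_0)$ minimizes the convex function

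$$\Phi_N(d):=e^QQ^r\big[\hat F_N(x_0+Q^{-r}d)-\hat F_N(x_0)\big]$$

over $Q^r(S-x_0)$, a set which eventually contains any given ball. By (3.2) and $r\ge2$, we have $\Phi_N(d)=\zeta^Td+\Psi_N(d)+o(1)$ uniformly on bounded sets.

By Lemma 4.1(i), $\Phi_N\to\infty$ uniformly on a sphere enclosing $\mathcal P(L)$. Since $\Phi_N(0)=0$, the sequence $\hat d_N$ is bounded. By the same lemma, each of its cluster points $d^*$ lies in $\mathcal P(L)$. Along the corresponding subsequence, $\Psi_N\ge0$ and Lemma 4.1(ii) give

$$\zeta^Td^*\le\liminf\Phi_N(\hat d_N)\le\limsup\Phi_N(\hat d_N)\le\zeta^Td\quad\text{for all }d\in\operatorname{int}\mathcal P(L).$$

Hence $\hat d_N\to\bar d(\zeta,L)$ and $\Phi_N(\hat d_N)\to\varphi(\zeta,L)$. ∎

The randomization of the problem cannot be omitted. For a fixed regular problem, the same proof gives (4.3) with a nonrandom $L$ along any subsequence on which $L_Q(\alpha)$ tends to a generic lattice $L$. The support of that limit is the vertex set of $\mathcal P(L)$. For almost every $\alpha$, every generic lattice occurs in this way. Otherwise the lattices of a set of $\alpha$ of positive measure would eventually avoid a fixed open set, contrary to equidistribution. The polytopes $\mathcal P(L)$ are not all equal, since a suitable $L$ puts a constraint arbitrarily close to $0$. Thus, for almost every fixed $\alpha$, the left hand side of (4.3) has no limit distribution.

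## 5 Random cost vectors

We now fix the queue and let $c$ be random. Put $g_k:=w(k)A^Tk$. By (2.1), for $x\in\operatorname{int}S$ the subdifferential $\partial f(x)$ is a translate of the sum of the segments $[0,g_k]$ over those $k$ with $k^T\theta(x)=0$. Its volume and surface area are

$$\sum|\det(g_{k_1},\dots,g_{k_m})|\qquad\text{and}\qquad2\sum\|g_{k_1}\wedge\dots\wedge g_{k_{m-1}}\|, \tag{5.1}$$

summed over subsets of these $k$ of sizes $m$ and $m-1$, respectively. For $m=1$ the area is 2. These are the usual formulas for zonotopes [18], extended to convergent sums by continuity.

We say that the queue is in *general position* if any $m+1$ linearly independent integer vectors $k$ give linearly independent affine functions $k^T\theta(\cdot)$. This always holds if $r=m+1$, and for larger $r$ it holds for almost every $(A,b)$.

**Theorem 5.1** *Let $c$ be independent of the sample and have a bounded density, and suppose that w.p.1 problem* (1.1) *has a solution $x_0\in\operatorname{int}S$. Then w.p.1 $c\in\operatorname{int}\partial f(x_0)$, so that $x_0$ is unique, and for large $N$,*

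$$P(\hat x_N\ne x_0)\le CN^{-1/2}(\ln N)^{r-m+1}. \tag{5.2}$$

*Suppose, further, that the queue is in general position, and that the density is bounded away from zero near $\nabla f(\bar x)$ for some regular point $\bar x$. Then for large $N$,*

$$P(\hat x_N\ne x_0)\ge C^{-1}N^{-1/2}(\ln N)^{r-m+1}. \tag{5.3}$$

**Proof.** The Monge–Ampère measure $E\mapsto\operatorname{vol}\partial f(E)$ on $\operatorname{int}S$ is weakly continuous under uniform convergence of convex functions [5, Section 1.2]. The partial sums of (2.1) are polyhedral, so their measures are atomic, and by (5.1) the atoms increase to $\operatorname{vol}\partial f(x)$. The measure of $f$ is therefore purely atomic. Since boundaries of convex sets are null, this proves the first assertion. It also shows that the gradients of $f$ at regular points form a null set.

*Upper bound.* Condition on the sample and put $\delta:=N^{-1/2}\Lambda_N$. If $c\in\partial f(x)$ is at distance $\delta'>\delta$ from the boundary of that set, then $F(x')-F(x)\ge\delta'\|x'-x\|$ on $S$, and so $\hat x_N=x$. The points of a convex body within distance $\delta$ of its boundary have volume at most its surface area times $\min(\delta,\text{inradius})$. The inradius is at most the width in any direction. By (5.1), the conditional probability that $\hat x_N\ne x_0$ is at most

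$$C\sum_{k_1,\dots,k_{m-1}}\ \prod_i\|g_{k_i}\|\sum_{x\in\ell\cap\operatorname{int}S}\min\{\delta,j_\ell(x)\}. \tag{5.4}$$

Here the $k_i\in\mathcal K$ have linearly independent $g_{k_i}$, and $\ell$ is the line on which all $k_i^T\theta$ vanish. With $e$ a unit vector along $\ell$, the number $j_\ell(x):=\sum_{k:\,k^T\theta(x)=0}|g_k^Te|$ is the width of $\partial f(x)$ in the direction $e$.

Each $k$ contributes to $j_\ell$ at no more than one point. By (2.4), those with $I(k)>2Q$ contribute at most $CN^{-1/2}$ in total. The others have $\|k\|\le CQ$, and their points depend only on their cosets modulo $\sum_i\mathbb Zk_i$.

Let $n:=\max(1,\|k_1\|,\dots,\|k_{m-1}\|)$. Adding $\sum z_ik_i$, with integers $0\le z_i\le Q/n$, shows that each such coset has at least $(Q/n)^{m-1}$ points in the ball of radius $(C+m)Q$. So there are at most $Cn^{m-1}Q^{r-m+1}$ cosets. The inner sum in (5.4) is thus at most $Cn^{m-1}Q^{r-m+1}(\delta+N^{-1/2})$. The outer sum converges because $\|g_k\|$ decays exponentially on $\mathcal K$. Taking expectations gives (5.2).

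*Lower bound.* Take a small open ball $\mathcal O\subset S$ around $\bar x$. By upper semicontinuity of $\partial f$, the density is bounded away from zero on $\partial f(\mathcal O)$. By Lemma 2.2(b) at $\bar x$, the radius $\delta_0$ can be taken so small that, for each unit vector $e$, the event $\{\zeta_N^Te\le-2,\ \Lambda_N(\delta_0)\le1\}$ has probability at least $C^{-1}$ for large $N$. On this event the directional derivatives satisfy

$$\hat f_N'(x;e)\le f'(x;e)-N^{-1/2}\quad\text{for all }x\in\mathcal O. \tag{5.5}$$

By (3.3) at $\bar x$, there are $u_1,\dots,u_m\in\operatorname{int}\mathcal D$ with $u_i^T\theta(\bar x)=0$, $I(u_i)<1$, and linearly independent $A^Tu_i$. Surround them by small closed balls $O_i\subset\operatorname{int}\mathcal D$ on which $I<1$. We take these so small that any choice of one vector from each ball gives $m$ hyperplanes meeting in a single point, which lies in $\mathcal O$.

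For $i<m$, fix an integer vector $k_i$ in a large dilate of $O_i$ with $w(k_i)>0$. Define $\ell$ and $e$ as above. Each integer $k\in QO_m$ determines a point $x_k\in\ell\cap\mathcal O$. By Lemma 2.1(b), $j_\ell(x_k)\ge w(k)|k^TAe|\ge N^{-1/2}$ for all such $k$, once $N$ is large.

We count the distinct points $x_k$. If $x_k=x_{\tilde k}$, then $k_1,\dots,k_{m-1},k,\tilde k$ give $m+1$ affine functions with a common zero, which must be linearly dependent. By general position, $k$ and $\tilde k$ then have proportional images in the quotient lattice

$$\mathbb Z^r/(\mathbb Z^r\cap\operatorname{span}\{k_1,\dots,k_{m-1}\})\cong\mathbb Z^{r-m+1}.$$

Let $O'$ be the ball concentric with $O_m$ and of half its radius. For large $N$, every point of the quotient lattice in the image of $QO'$ has an integer preimage in $QO_m$, since the integer points of each fiber have a fixed covering radius. As $r-m+1\ge2$, a positive proportion of these lattice points are primitive. Proportional primitive points agree up to sign. We obtain at least $C^{-1}Q^{r-m+1}$ distinct points $x_k$.

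For each such point $x$ consider the cap

$$\{c\in\partial f(x):\ c^Te>f'(x;e)-N^{-1/2}\}.$$

The face of $\partial f(x)$ in the direction $e$ contains a translate of the fixed parallelotope spanned by $g_{k_1},\dots,g_{k_{m-1}}$. Since $j_\ell(x)\ge N^{-1/2}$, the cap contains the interior of a cone of height $N^{-1/2}$ over that parallelotope. Its volume is therefore at least $C^{-1}N^{-1/2}$.

For $c$ in the interior of the cap, the unique true solution is $x$, so these interiors are disjoint. On the event (5.5) we have $\hat F_N'(x;e)<0$ for such $c$, and hence $\hat x_N\ne x$. Summing over the caps gives (5.3). ∎

## 6 An example and a discussion

Let us make (4.3) explicit for Example 1.1 with $m=1$. Here $\xi_i=(1,-Y_{i+1})$, $\alpha=x_0$ and $\kappa=1$. By (2.3), $B=[0,1/\Gamma(x_0)]$, where $\Gamma(x):=\sup_t\{tx-\ln\mathbb Ee^{tY}\}$ is the Cramér function of the interarrival time. The endpoints of the interval $\mathcal P(L)$ are the numbers $-s/y$, with $(y,s)\in L$ and $0<y\le1/\Gamma(x_0)$, closest to zero on each side. Each endpoint is selected with probability $\frac12$. The map $(y,s)\mapsto(\Gamma(x_0)y,s/\Gamma(x_0))$ preserves the Haar measure and reduces $B$ to $[0,1]$.

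For $B=[0,1]$ and $L=L_H(x)$, the endpoints are $H^2(p/q-x)$, where $p/q$ runs over the two neighbors of $x$ among the fractions with denominator at most $H$. The endpoints are continuous at generic lattices, so their Haar distribution is obtained by taking $x$ uniform on $[0,1]$ and letting $H\to\infty$.

This calculation is classical (Hall [6], Kargaev and Zhigljavsky [9]). The denominators of neighboring fractions run over the coprime pairs with $q,q'\le H<q+q'$, the gap has length $1/(qq')$, and coprime pairs have density $6/\pi^2$. Consequently, if $x_0$ has a density on $S$ and $c=f'(x_0)$, then

$$\left(\frac{\ln N}{2\Gamma(x_0)}\right)^2(\hat x_N-x_0)\Rightarrow\frac{U}{W_1W_2}. \tag{6.1}$$

Here $U$ is uniform on $[-1,1]$, and $(W_1,W_2)$ is independent of $U$ with density $6/(\pi^2w_1w_2)$ on $\{w_1,w_2\le1<w_1+w_2\}$. This limit depends neither on the interarrival distribution nor on the density of $x_0$. For the same queues, and any $m$, the probability in Theorem 5.1 has order $N^{-1/2}(\ln N)^2$.

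Formulas (4.3) and (4.4) are the counterparts of formulas (4.25) and (4.22) of [19]. The Gaussian linear term is the same. The Hessian and the curvature term are absent, and the solution is held in place by the constraints of (4.1). One consequence is that $\bar d(\zeta,L)$ does not change when $\zeta$ is multiplied by a positive constant, so the size of the sampling variance plays no role in the limit. Another is that the bias in Theorem 3.1 is within a logarithmic factor of $N^{-1/2}$, the order usually associated with multiple optimal solutions, although the solution is unique.

Linearity of the cost is essential. If a strongly convex cost is added, the second order growth condition and Lemma 2.2(a) give $\hat x_N-x_0=O_p(N^{-1/2})$. We have not treated boundary solutions, infinitely many scenarios, or networks of queues.
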